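# The Price of Independence in Importance Weighting for Covariate-shift Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence-driven importance weighting reweights the training data until the features are independent and then fits a linear model. Existing theory explains which features this model uses. We ask how well it can predict under an unknown covariate shift. The **price of independence** is its worst-case error under the best independence weights, divided by that of the best linear model. Available bounds give a price of order $\sqrt d$ for $d$ features. We prove that the price is at most **2** in every dimension, for bounded features, bounded targets and smooth strictly convex losses. The constant is optimal for both the squared loss and the binary cross-entropy loss. The good weights are exponential tilts of any given independence weights, and they must depend on the outcome. With two outputs or three classes, the price can be of order $\sqrt d$. For regression, we also select the tilt from finite samples, with an amplification factor of optimal order.

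## 1 Introduction

A model trained on one distribution is often used on another. Under covariate shift, the distribution of the features changes while the conditional distribution of the outcome does not. When the test distribution is unknown, classical importance weighting (IW) has no target to aim for. Independence-driven IW aims instead for a distribution with independent features (Shen et al., 2020; Kuang et al., 2020).

Xu et al. (2022) justified this choice through feature selection. Under independence weights, weighted least squares (WLS) puts coefficient zero on every feature outside the minimal stable variable set, the smallest set that determines $\mathbb E[Y|X]$. But the algorithm also outputs a predictor. When the model is misspecified, this predictor depends on which independence weights are used.

Unrestricted weights can bring WLS arbitrarily close to the best worst-case predictor. Independence is a severe restriction: for binary features it leaves $d$ of the $2^d-1$ degrees of freedom. In this paper, we determine how much robustness this restriction costs.

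### 1.1 Overview of Results

**Assumption 1.1.** The test distribution $P^{te}$ and the training distribution $P^{tr}$ have the same null sets and the same conditional distribution of $Y$ given $X$.

Let $\mathrm{Err}(v)$ be the largest root mean squared distance between a predictor $v$ and the Bayes predictor over all such $P^{te}$. Let $\mathrm{OPT}$ be its minimum over the model class.

**Problem 1.1.** How close to $\mathrm{OPT}$ can a weighted fit come if the weights must make the features independent?

**Theorem 1.1** (Informal version of Theorems 5.1 and 5.2). *For linear and additive models, the infimum of $\mathrm{Err}$ over independence weights is at most $2\,\mathrm{OPT}$. No smaller constant works in all dimensions, for either least squares or logistic regression.*

**Theorem 1.2** (Informal version of Theorems 5.3 and 5.4).

- *Independence weights chosen without the outcome lose a factor $\Omega(\sqrt d)$ on some target.*
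- *For some problems with two outputs or three classes, all independence weights lose this factor.*
- *In regression with known base weights, a tilt selected from $n$ samples loses a factor $O(1+\sqrt{\min\{d,K\}/\log n})$, up to a statistical error. Here $K$ is the KL divergence of the test distribution from the base weighted distribution.*

### 1.2 Related Works

**Independence-driven IW.** The closest guarantee is Proposition 1 of Shen et al. (2020), who introduced the SRDO algorithm. If the target is uniformly within $\delta$ of a linear function, well-conditioned weights give coefficient error $O(\delta)$ in $\ell_2$. On $[-1,1]^d$ this yields prediction error $O(\sqrt d\,\delta)$. Theorem 5.1 gives coefficient error arbitrarily close to $\delta$ in $\ell_1$. It also covers logistic regression, which they treat by a Taylor approximation. Yu et al. (2023) use outcomes when learning weights, for the purpose of sparse variable selection.

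**Misspecification amplification.** For a fixed design, the loss of least squares in the uniform norm is governed by the Lebesgue constant. Maran and Szepesvári (2026) study this constant and reduce it with auxiliary features and input-dependent regularization. Optimal designs and value-query algorithms guarantee a factor $O(\sqrt d)$, and polynomially many observations cannot do much better (Chierichetti et al., 2015; Feige et al., 2017; Lattimore et al., 2020). Amortila et al. (2024) obtain a constant factor with a different, disagreement-based estimator, whose statistical error grows with the density ratio. These works do not determine what reweighting can achieve under an independence constraint.

**Mean value inequalities.** For the squared loss, the fit under a tilt is a tangent plane of the mean outcome, viewed as a function of the mean features. In that case Theorem 5.1 is a close relative of the sandwich theorems of Clarke and Ledyaev (1994), Lewis and Ralph (1996), and Borwein and Fitzpatrick (2001). The idea of obtaining a path from a fixed point theorem comes from this literature. For other losses the tangent-plane description is unavailable, and our path moves the weights and the predictor together.

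## 2 Preliminaries

**Notations.** Let $X=(X_1,\dots,X_d)$ be the features. Unmarked expectations and essential suprema $\|\cdot\|_\infty$ refer to $P^{tr}$. Let $\mathcal W$ be the set of positive functions $w(X)$ with $\mathbb E[w]=1$, and write $\mathbb E_w[\cdot]=\mathbb E[w\,\cdot]$. Let $\mathcal W_\perp\subseteq\mathcal W$ contain the weights under which the features are mutually independent. The letter $C$ denotes absolute constants.

The model class is $\mathcal F=\mathrm{span}\{1,\phi_1,\dots,\phi_D\}$, where these functions are bounded and linearly independent in $L^\infty(P^{tr})$. It is *additive* if each $\phi_j$ depends on one feature, and *linear* if $\phi(x)=x$. For a loss $\ell$, put $r(x,t)=\mathbb E[\ell(t,Y)-\ell(0,Y)\mid X=x]$. Primes on $r$ denote derivatives in $t$.

**Basic assumptions.**

**Assumption 2.1** (Features). $\mathcal W_\perp$ is nonempty, and each feature is scaled to have essential infimum $-1$ and essential supremum $1$.

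The first condition follows from the strictly positive density assumption of Xu et al. (2022). Together, the two conditions give $\|c+b^Tx\|_\infty=|c|+\|b\|_1$.

**Assumption 2.2** (Loss). Each $r(x,\cdot)$ is $C^2$ and is minimized at $g(x)$, where $g$ is bounded. For every $T$, there are $0<\mu\le L$ such that $\mu\le r''(x,t)\le L$ for all $x$ and all $|t|\le T$.

This covers the squared loss with bounded $g=\mathbb E[Y|X]$, and the binary cross-entropy loss with bounded log-odds $g$. By coercivity and strict convexity, $\mathbb E_w[r(X,v(X))]$ has a unique minimizer $v_w\in\mathcal F$. This *weighted fit* is characterized by
$$\mathbb E_w[r'(X,v_w(X))\,a(X)]=0\quad\text{for all }a\in\mathcal F.\tag{1}$$

*Remark 2.1.* Xu et al. (2022) omit the intercept and require weighted feature means to vanish. We fit an intercept, which amounts to centering after weighting. The distinction matters: on $\{\pm1\}^d$, their normalization leaves a single independence weighting.

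## 3 Price of Independence for Covariate-shift Generalization

**Definition 3.1** (Worst-case error). With $P^{te}$ as in Assumption 1.1, let
$$\mathrm{Err}(v)=\sup_{P^{te}}\|v-g\|_{L^2(P^{te})},\qquad \mathrm{OPT}=\min_{v\in\mathcal F}\mathrm{Err}(v).$$

A test distribution can put nearly all its mass on any set of positive probability, so $\mathrm{Err}(v)=\|v-g\|_\infty$. For the squared loss, $\mathrm{Err}(v)^2$ is the worst-case excess test risk. For cross-entropy, $\mathrm{Err}(v)$ is the worst-case error in the log-odds.

**Definition 3.2** (Price of independence). When $\mathrm{OPT}>0$, the price of independence is $\inf_{w\in\mathcal W_\perp}\mathrm{Err}(v_w)/\mathrm{OPT}$.

The name is justified by a classical fact, which underlies the algorithm of Lawson (1961).

**Proposition 3.1.** *For the squared loss, $\inf_{w\in\mathcal W}\mathrm{Err}(v_w)=\mathrm{OPT}$. The same holds for vector outcomes with the Euclidean norm.*

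## 4 Tilted Independence-driven IW Algorithms

### 4.1 General Framework

**Definition 4.1** (Tilt). Given base weights $w_0\in\mathcal W$ and $\theta\in\mathbb R^D$, let
$$A(\theta)=\log\mathbb E_{w_0}[e^{\theta^T\phi}],\qquad e_\theta=e^{\theta^T\phi-A(\theta)},\qquad w_\theta=w_0e_\theta .$$
We write $Q_\theta$, $\mathbb E_\theta$ and $v_\theta$ for the corresponding feature distribution, expectation and weighted fit.

If $\mathcal F$ is additive, then $e_\theta$ is a product of functions of single features. Hence $w_0\in\mathcal W_\perp$ implies $w_\theta\in\mathcal W_\perp$. One may therefore learn $w_0$ by an existing method such as SRDO and search over $\theta$ afterward.

### 4.2 A Specific Implementation

Consider the squared loss and the linear class, with $w_0\in\mathcal W_\perp$. Let $m_j(\theta)$ and $s_j^2(\theta)$ be the mean and variance of $X_j$ under $Q_\theta$. Independence gives
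$$v_\theta(x)=\mathbb E_\theta[Y H_\theta(X,x)],\qquad H_\theta(X,x)=1+\sum_{j=1}^d\frac{(X_j-m_j)(x_j-m_j)}{s_j^2}.\tag{2}$$
The bias of $v_\theta$ under $Q_{\theta'}$ is $v_\theta(m(\theta'))-v_{\theta'}(m(\theta'))$. The following algorithm uses the tilts both as candidates and as validation environments.

**Algorithm 1** (Tilted independence-driven IW).

1. **Input:** $n$ samples, the distribution $Q_0$, an estimate $\hat w$ of $w_0$, and parameters $\rho,B$.
2. Let $\Theta=\{\theta:\|\theta\|_\infty\le1,\ \|\theta\|_2^2\le\rho\}$. For $\theta\in\Theta$, define the empirical average $\hat v_\theta(x)=\hat{\mathbb E}[\hat w\min\{e_\theta,B\}\,YH_\theta(X,x)]$.
3. Choose $\hat\theta\in\Theta$ to minimize $J(\theta)=\max_{\theta'\in\Theta}|\hat v_\theta(m(\theta'))-\hat v_{\theta'}(m(\theta'))|$.
4. **Output:** $\hat v=\hat v_{\hat\theta}$.

## 5 Theoretical Analysis of the Price of Independence

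We first study population level fits, and then turn to finite samples and estimated weights. All proofs are in Appendix A.

### 5.1 Population Level Properties

**Theorem 5.1.** *Suppose Assumption 2.2 holds. Let $w_0\in\mathcal W$, $\bar v\in\mathcal F$ and $\delta>\|g-\bar v\|_\infty$. Then there exists $\theta\in\mathbb R^D$ such that*
$$\|v_\theta-\bar v\|_\infty\le\delta.$$
*In particular, if $\mathcal F$ is additive and Assumption 2.1 holds, then*
$$\inf_{w\in\mathcal W_\perp}\mathrm{Err}(v_w)\le2\,\mathrm{OPT}.$$

*Remark 5.1.* The factor does not depend on the dimension, the marginals, the conditioning of the design or the curvature of the loss. Since tilting preserves independence, the WLS predictor obtained here still has coefficient zero outside the minimal stable variable set, by (2).

*Remark 5.2.* The proof raises a predictor from about $\bar v-\delta$ to about $\bar v+\delta$. If no fit lay between these two functions, we could keep adjusting the tilt so that the weighted mean residual stayed positive throughout. This is impossible, because all residuals are negative at the end. Brouwer's theorem supplies the initial tilt for which the path ends at the right predictor.

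The constant cannot be improved, even by using all of $\mathcal W_\perp$.

**Theorem 5.2.** *Let $d\ge17$, let $X$ have support $\{\pm1\}^d$, and let $\mathcal F$ be linear. For the squared loss, and also for the binary cross-entropy loss, there is an outcome with $\mathrm{OPT}>0$ such that*
$$\mathrm{Err}(v_w)\ge(2-C/\sqrt d)\,\mathrm{OPT}\quad\text{for every }w\in\mathcal W_\perp.$$

Next, we show that one weighting cannot in general serve two targets.

**Theorem 5.3.** *Suppose Assumption 2.1 holds and $\mathcal F$ is linear. Put $z(x)=d^{-1/2}\sum_jx_j$. For every $w\in\mathcal W_\perp$:*

1. *For at least one of the targets $\cos z$ and $\sin z$, the WLS fit has $\mathrm{Err}\ge\sqrt d/4-1$. Both targets, and their pair, have $\mathrm{OPT}\le1$.*
2. *Suppose $\Pr(Y=k|x)=\frac13+\frac16\cos(z(x)-2\pi k/3)$ for $k=0,1,2$. Then weighted softmax regression has uniform error at least $\sqrt d/9-\log3$ in the log-odds of some pair of classes. Zero logits have error at most $\log 3$ for every pair.*

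*Remark 5.3.* For fixed weights, growth of order $\sqrt d$ is the familiar behavior of a Lebesgue constant. Here the same two targets defeat all independence weights. By Proposition 3.1, the loss on the two-output problem is due entirely to independence.

### 5.2 Non-asymptotic Properties

We return to the setting of Section 4.2.

**Assumption 5.1** (Base distribution). $|Y|\le1$, and $Q_0$ is a known product distribution with mean zero and variances at least $\Lambda>0$.

**Assumption 5.2** (Estimated weights). The function $\hat w$ is fixed independently of the $n$ i.i.d. samples, with $\mathbb E[(\hat w-w_0)^2]\le\epsilon^2$ and $\mathbb E[\hat w^2]\le\kappa$. Moreover, $\gamma:=\epsilon+\sqrt{\kappa/n}\le e^{-2}$.

**Theorem 5.4.** *Under Assumptions 2.1, 5.1 and 5.2, run Algorithm 1 with $\rho=\frac12\log(1/\gamma)$ and $B=\gamma^{-3/4}$. There is a random variable $\eta\ge0$ with $\mathbb E[\eta]\le Cd^2\gamma^{1/4}/\Lambda$ such that, simultaneously for all $P^{te}$,*
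$$\|\hat v-g\|_{L^2(P^{te})}\le\frac{C}{\Lambda^2}\left(1+\sqrt{\frac{\min\{d,K\}}{\log(1/\gamma)}}\right)(\mathrm{OPT}+\eta),$$
*where $K=\mathrm{KL}(P^{te}_X\|Q_0)\in[0,\infty]$.*

With exact base weights and fixed $\kappa$ and $\Lambda$, the amplification is constant for all shifts with $K=O(\log n)$. For larger shifts its order is optimal, as a standard hiding argument shows (compare Chierichetti et al., 2015).

**Proposition 5.5.** *Let $X$ be uniform on $\{\pm1\}^d$, let $w_0=1$, and let $k$ be an integer with $8\log(4n)\le k\le d$. For every learner using $n$ samples, there are an outcome with $|Y|\le1$ and $\mathrm{OPT}\le\sqrt{2\log(4n)/k}$, and a test distribution with $K\le k$, such that $\mathbb E\|\hat v-g\|_{L^2(P^{te})}\ge1/6$.*

*Remark 5.4.* In this example $\Lambda=1$ and $\gamma=n^{-1/2}$. For $n\ge d^{20}$ we have $\mathbb E[\eta]=O(d^{-1/2})$, so the two bounds match up to a constant.

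## 6 Discussions

The worst-case price of independence is exactly 2 for least squares and logistic regression. For the squared loss, this is a factor 4 in excess risk.

**Relationship with feature selection.** Every independence weighting removes the irrelevant features, whatever its marginals. The marginals nevertheless decide whether the predictor loses a factor 2 or a factor of order $\sqrt d$. Xu et al. (2022) left multi-class classification open. For worst-case prediction, Theorem 5.3 shows that it differs sharply from the binary case. Theorem 5.1 still applies to each one-versus-rest problem if each receives its own weights.

**Applicable scenarios and limitations.** The results require bounded features and targets. For cross-entropy they control the log-odds, and we do not claim a constant factor in excess risk. Theorem 5.1 is an existence result. Algorithm 1 covers only the squared loss, has a larger constant, and solves a nonconvex problem for which we give no efficient method. Its guarantee also depends on $\kappa$, which may be large for strongly dependent features.

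## A Omitted Proofs

### A.1 Proof of Proposition 3.1

For $s>0$, let $u_s$ minimize $\mathbb E[e^{s|u-g|^2}]$ over the model class. Its first-order condition is (1) for $w\propto e^{s|u_s-g|^2}$, so $u_s$ is a weighted fit. For $0<t\le s$, Jensen's inequality gives
$$\mathbb E|u_s-g|^2\le t^{-1}\log\mathbb E[e^{t|u_s-g|^2}]\le s^{-1}\log\mathbb E[e^{s|u_s-g|^2}]\le\mathrm{OPT}^2.$$
Thus $u_s$ is bounded and has a limit point $u$ as $s\to\infty$. It satisfies $t^{-1}\log\mathbb E[e^{t|u-g|^2}]\le\mathrm{OPT}^2$ for every $t$. Letting $t\to\infty$ gives $\mathrm{Err}(u)\le\mathrm{OPT}$. ∎

### A.2 Proof of Theorem 5.1

Center $\phi$ under $Q_0$. This changes neither $\mathcal F$ nor the tilts. Choose $\delta_1$ and $\alpha>0$ with
$$\|g-\bar v\|_\infty<\delta_1<\delta,\qquad(1+2\alpha)\delta_1=\delta.$$
Take $\mu,L$ from Assumption 2.2 with $T=\|\bar v\|_\infty+\delta$.

The function $h(\theta)=\operatorname{ess\,sup}\theta^T\phi$ is Lipschitz and positively homogeneous. It is positive for $\theta\ne0$, since $\theta^T\phi$ is nonzero and has mean zero under $Q_0$. Hence $h(\theta)\ge c\|\theta\|_2$ for some $c>0$. Define
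$$a_\theta=1-(1+\alpha)\frac{\theta^T\phi}{\max\{1,h(\theta)\}}\in\mathcal F.$$
The map $\theta\mapsto a_\theta$ is bounded and locally Lipschitz, and $a_\theta\ge-\alpha$ almost surely. Write $a_\theta^\pm$ for its positive and negative parts.

**Lemma A.1.** *There is $R>0$ such that $\mu\,\mathbb E_\theta[a_\theta^-]>L\,\mathbb E_\theta[a_\theta^+]$ whenever $\|\theta\|_2=R$.*

*Proof.* Let $\nu=\alpha/(2+2\alpha)$. On the compact set $\{y:h(y)=1\}$, the function $y\mapsto Q_0(y^T\phi>1-\nu/2)$ is positive. It is lower semicontinuous by Fatou's lemma, so it has a minimum $p>0$.

For $h(\theta)\ge1$ and $y=\theta/h(\theta)$,
$$Q_\theta(y^T\phi<1-\nu)\le\frac{e^{h(\theta)(1-\nu)}}{p\,e^{h(\theta)(1-\nu/2)}}\le p^{-1}e^{-c\nu\|\theta\|_2/2}.$$
Outside this event, $a_\theta\le1-(1+\alpha)(1-\nu)=-\alpha/2$. Since $a_\theta$ is uniformly bounded, every sufficiently large $R$ works. ∎

We now prove the theorem by contradiction. Suppose that $\|v_\theta-\bar v\|_\infty>\delta$ for every $\theta$.

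**Step 1: the mean residual.** For $u\in\mathcal F$, define
$$S(\theta,u)=-\mathbb E_\theta[r'(X,\bar v+u)].$$
By dominated convergence, both $S$ and
$$\nabla_\theta S=-\mathrm{Cov}_\theta\big(r'(X,\bar v+u),\phi\big)$$
are $C^1$. If both vanish, then (1) gives $\bar v+u=v_\theta$. Therefore $\nabla_\theta S\ne0$ on the compact set
$$Z=\{(\theta,u):\|\theta\|_2\le R,\ \|u\|_\infty\le\delta,\ S(\theta,u)=0\}.$$

The derivative of $S$ with respect to $u$ in the direction $a_\theta$ is
$$F(\theta,u)=-\mathbb E_\theta[r''(X,\bar v+u)\,a_\theta].$$
On $Z$ it is at least $\mu\mathbb E_\theta[a_\theta^-]-L\mathbb E_\theta[a_\theta^+]$, which is positive when $\|\theta\|_2=R$. It follows that $(R^2-\|\theta\|_2^2)\|\nabla_\theta S\|_2^2$ is positive on the compact set $Z\cap\{F\le0\}$. We can thus choose $M>0$ such that
$$M(R^2-\|\theta\|_2^2)\|\nabla_\theta S\|_2^2+F>0\quad\text{on }Z.\tag{3}$$

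**Step 2: a family of paths.** For $\|\xi\|_2\le R$, consider the following system on $t\in[-\delta_1,\delta_1]$:
$$\dot\theta=M(R^2-\|\theta\|_2^2)\nabla_\theta S(\theta,u),\qquad\dot u=a_\theta,\qquad\theta(-\delta_1)=\xi,\quad u(-\delta_1)\equiv-\delta_1.$$
The vector field is locally Lipschitz. Every solution that meets the sphere $\|\theta\|_2=R$ has constant $\theta$, by uniqueness, so $\theta$ stays in the ball. The component $u$ has bounded speed. Hence the solution exists on the whole interval and depends continuously on $\xi$.

Integrating the second equation gives
$$u(\delta_1)=\delta_1-\Phi(\xi)^T\phi,\qquad\Phi(\xi)=(1+\alpha)\int_{-\delta_1}^{\delta_1}\frac{\theta(t)\,dt}{\max\{1,h(\theta(t))\}}.$$
On the sphere, $\Phi(\xi)$ is a positive multiple of $\xi$. By Lemma B.1, $\Phi$ has a zero. Fix the corresponding path, so that $u(\delta_1)\equiv\delta_1$.

**Step 3: the contradiction.** Since $\dot u\ge-\alpha$, integration from the two endpoints gives
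$$-\delta_1-2\alpha\delta_1\le u(t)\le\delta_1+2\alpha\delta_1.$$
Thus $\|u(t)\|_\infty\le\delta$ along the entire path.

At the start, $\bar v+u<g$ almost surely, so $S>0$. At the end, $\bar v+u>g$ almost surely, so $S<0$. At the first zero of $S$, the path is in $Z$ and $dS/dt\le0$. But $dS/dt$ is the left side of (3), which is positive. This proves the first claim.

For the second claim, take $w_0\in\mathcal W_\perp$ and let $\bar v$ attain $\mathrm{OPT}$. Every $\delta>\mathrm{OPT}$ then yields $w_\theta\in\mathcal W_\perp$ with $\mathrm{Err}(v_\theta)\le\mathrm{OPT}+\delta$. ∎

### A.3 Proof of Theorem 5.2

**Squared loss.** Let $N$ be the largest even integer with $d':=1+4N^2\le d$. Our target uses only $d'$ features. The others receive coefficient zero under independence and can be ignored. Call one of the used features $x_0$, and split the rest into $N$ blocks of length $4N$.

Let $\mathcal C$ consist of the $2^N$ points that are constant on each block and whose coordinate $0$ is the product of the $N$ block values. Distinct points of $\mathcal C$ differ in at least $4N$ coordinates. Put
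$$Y=g(X),\qquad g(x)=x_0-2\sum_{c\in\mathcal C}c_0\mathbf 1\{x=c\}.$$
Thus $g=-x_0$ on $\mathcal C$ and $g=x_0$ elsewhere. It takes values in $\{\pm1\}$ and is neither a constant nor a signed coordinate, so it is not affine. Hence $0<\mathrm{OPT}\le1$.

Fix $w\in\mathcal W_\perp$, with product distribution $Q$ and WLS projection $\Pi$. For a point $c$, put $p_j=Q(X_j=c_j)$ and $q=\prod_jp_j$. By (2), the projection of $\mathbf 1\{x=c\}$ is
$$T_c(x)=-(d'-1)q+\sum_j\frac q{p_j}\mathbf 1\{x_j=c_j\}.\tag{4}$$

Let $c$ be a point of $\mathcal C$ nearest to a fixed mode of $Q$. Every other $c'\in\mathcal C$ differs from that mode in at least $2N$ coordinates, and each such coordinate value has probability at most $1/2$. Thus (4) gives $\|T_{c'}\|_\infty\le d'2^{1-2N}$. Consequently $v=x_0-2c_0T_c$ satisfies
$$\|\Pi g-v\|_\infty\le4d'2^{-N}.$$

Let $E=\|g-v\|_\infty$. With $p_j$ and $q$ referring to $c$, let $\Sigma=\sum_{j\ne0}q/p_j\ge(d'-1)q$. For every $c'\in\mathcal C$,
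$$c_0\,(g-v)(c')=-2c_0c_0'+2T_c(c').\tag{5}$$

First, flip all blocks of $c$. Since $N$ is even, the resulting point of $\mathcal C$ has the same coordinate $0$. The values of (5) at these two points differ by $2\Sigma$, so $\Sigma\le E$.

Second, flip one block together with coordinate $0$. Over the $N$ resulting points of $\mathcal C$, the average of $T_c$ is
$$-(d'-1)q+(1-1/N)\Sigma\ge-\Sigma/N.$$
Averaging (5) gives $E\ge2-2\Sigma/N\ge2-2E/N$. Therefore
$$\|\Pi g-g\|_\infty\ge2-\frac4{N+2}-4d'2^{-N}\ge2-C/\sqrt d.$$

**Cross-entropy loss.** Let $\sigma$ be the logistic function, $t=1/d$, and $\Pr(Y=1|x)=\sigma(tg(x))$, with the same $g$. The log-odds are $tg$, so $0<\mathrm{OPT}\le t$. We may assume $\mathrm{Err}(v_w)\le2t$, and hence $\|v_w\|_\infty\le3t$.

Condition (1) says that $\Pi[\sigma(v_w)-\sigma(tg)]=0$. On the cube, each slope of $\Pi f$ is an average of half-differences of $f$, so $\|\Pi f\|_\infty\le(1+2d)\|f\|_\infty$. Using $|\sigma(s)-\frac12-\frac s4|\le|s|^3/48$, we obtain
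$$\|v_w-t\Pi g\|_\infty\le4(1+2d)\cdot\frac{28t^3}{48}\le\frac{7t}d.$$
It follows that $\mathrm{Err}(v_w)\ge t(2-C/\sqrt d-7/d)$, which proves the claim. ∎

### A.4 Proof of Theorem 5.3

Write $\beta_j(f)=\mathrm{Cov}_w(X_j,f)/\mathrm{Var}_w(X_j)$ for the WLS slope of $f$, extended linearly to complex $f$. Let $X'$ be $X$ with coordinate $j$ resampled independently. Then
$$\beta_j(f)=\frac{\mathbb E_w[(X_j-X_j')(f(X)-f(X'))]}{\mathbb E_w[(X_j-X_j')^2]}.$$
For smooth real $f$, the slope therefore lies between the extremes of $\partial_jf$ on $[-1,1]^d$.

Put $\tau=d^{-1/2}$. By independence,
$$\beta_j(e^{iz})=\beta_j(e^{i\tau x_j})\prod_{l\ne j}\mathbb E_w[e^{i\tau X_l}].$$
The first factor has imaginary part at least $\tau\cos\tau$. Each other factor has real part at least $\cos\tau$. Hence
$$|\beta_j(e^{iz})|\ge\tau\cos^d\tau\ge\tau(1-d\tau^2/2)=\tau/2.\tag{6}$$
Summing over $j$, one of $\cos z$ and $\sin z$ has a slope vector of $\ell_1$ norm at least $\sqrt d/4$. This proves part 1.

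For part 2, let $f_k$ be the true class probabilities. Let $p_k$ be the fitted ones, and let $b_k$ be the slope vector of the $k$-th logit. The first-order conditions give $\beta_j(p_k)=\beta_j(f_k)$. Moreover,
$$\max_k\beta_j(f_k)=\tfrac16\max_k\mathrm{Re}\big(e^{-2\pi ik/3}\beta_j(e^{iz})\big)\ge\tau/24$$
by (6), whereas
$$|\partial_jp_k|=\Big|p_k\sum_{l\ne k}p_l(b_{kj}-b_{lj})\Big|\le\tfrac14\max_l|b_{kj}-b_{lj}|.$$
Thus the three numbers $b_{0j},b_{1j},b_{2j}$ have range at least $\tau/6$, and their pairwise distances sum to at least $\tau/3$. Summing over $j$, some pair has $\|b_k-b_l\|_1\ge\sqrt d/9$. Finally, $f_k\in[1/6,1/2]$, so the true log-odds are bounded by $\log3$. ∎

### A.5 Proof of Theorem 5.4

Put $\lambda=\Lambda/e^2$ and $\delta=\mathrm{OPT}$, and let $\bar v$ attain $\mathrm{OPT}$. For $|\theta_j|\le1$, the tilted marginal has density at least $e^{-2}$ with respect to the base marginal. Hence $\lambda\le s_j^2\le1$. Define
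$$\eta=\sup_{\theta\in\Theta}\ \sup_{x\in[-1,1]^d}|\hat v_\theta(x)-v_\theta(x)|.$$

#### A.5.1 Error from finite samples and estimated weights

Set $X_0=1$ and
$$\zeta_j=\sup_{\theta\in\Theta}\big|\hat{\mathbb E}[\hat w\min\{e_\theta,B\}YX_j]-\mathbb E_\theta[YX_j]\big|.$$
By (2), $\eta\le(1+2d/\lambda)\zeta_0+(2/\lambda)\sum_{j\ge1}\zeta_j$. Each $\zeta_j$ has three contributions.

- *Clipping.* Since $\nabla^2A\preceq I$, we have $\mathbb E_0[e_\theta^2]=e^{A(2\theta)-2A(\theta)}\le e^\rho$. Clipping therefore contributes at most $e^\rho/B=\gamma^{1/4}$.
- *Estimated weights.* Replacing $w_0$ by $\hat w$ contributes at most $B\epsilon$.
- *Sampling.* The map $s\mapsto\min\{e^s,B\}-1$ is $B$-Lipschitz and vanishes at zero. We apply Lemma B.2 with arguments $\theta^TX-A(\theta)$, using $\|\theta\|_2,\|X\|_2\le\sqrt d$ and $0\le A\le d/2$. The expected contribution is at most $4B(d+d/2)\sqrt{\kappa/n}$, plus $\sqrt{\kappa/n}$ for the subtracted constant.

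Thus $\mathbb E[\zeta_j]\le8d\gamma^{1/4}$ and $\mathbb E[\eta]\le40d^2\gamma^{1/4}/\lambda$.

#### A.5.2 A tilt with small validation error

The mean map acts coordinatewise, with $m_j(0)=0$ and $dm_j/d\theta_j=s_j^2$. It is a diffeomorphism onto an open box, and
$$\lambda\Theta\subseteq m(\Theta)\subseteq\Theta.$$
Define $G$ by $G(m(\theta))=\mathbb E_\theta[g-\bar v]$. Then $|G|\le\delta$ and $\partial_jG=\mathrm{Cov}_\theta(X_j,g-\bar v)/s_j^2$. By (2), with $m=m(\theta)$,
$$(v_\theta-\bar v)(x)=G(m)+\nabla G(m)^T(x-m).\tag{7}$$

Let $|\cdot|_\Theta$ be the norm with unit ball $\Theta$, and let $|\cdot|_*$ be its dual. Following the penalization argument of Ekeland (1974), minimize $G(m)+(3\delta/\lambda)|m|_\Theta$ over $\lambda\Theta$, taking $m=0$ if $\delta=0$. Comparison with $m=0$ shows that the minimizer $m^\circ=m(\theta^\circ)$ has $|m^\circ|_\Theta\le2\lambda/3$. It is an interior point, so $|\nabla G(m^\circ)|_*\le3\delta/\lambda$.

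By (7), $|v_{\theta^\circ}-\bar v|\le\delta+6\delta/\lambda$ on $\Theta$. Also, $|(v_{\theta'}-\bar v)(m(\theta'))|\le\delta$ for every $\theta'$. Therefore
$$J(\hat\theta)\le J(\theta^\circ)\le8\delta/\lambda+2\eta.$$

#### A.5.3 Error under the test distribution

Write $\hat v-\bar v=c+b^Tx$. By the last bound, its absolute value on $\lambda\Theta$ is at most $\Delta:=9\delta/\lambda+3\eta$. Hence $|c|+\lambda|b|_*\le\Delta$. The support function of an intersection of two norm balls is the infimal convolution of their support functions. So we can write $b=b'+b''$ with
$$|b|_*=\|b'\|_1+\sqrt\rho\,\|b''\|_2.$$

For a unit vector $y$, Hoeffding's lemma gives $\mathbb E_0[e^{sy^TX}]\le e^{s^2/2}$. Averaging over $s\sim N(0,1/2)$ gives $\mathbb E_0[e^{(y^TX)^2/4}]\le\sqrt2$. By Lemma B.3 and $\|X\|_2^2\le d$,
$$\mathbb E_{P^{te}}[(y^TX)^2]\le\min\{d,4K+2\}.$$
Bounding $c+b'^TX$ pointwise and $b''^TX$ by this inequality, we obtain
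$$\|\hat v-g\|_{L^2(P^{te})}\le\delta+\frac\Delta\lambda\max\left\{1,\sqrt{\frac{\min\{d,4K+2\}}\rho}\right\}.$$
Since $\rho\ge1$, the theorem follows. ∎

### A.6 Proof of Proposition 5.5

Let $\bar x$ be the average of the first $k$ features, and put $\delta=\sqrt{2\log(4n)/k}\le1/2$. Consider the two outcomes $Y=\pm f(X)$, where $f(x)=\mathrm{sgn}(\bar x)(|\bar x|-\delta)_+$. Both have $\mathrm{OPT}\le\delta$. By Hoeffding's inequality, all $n$ labels vanish with probability at least $1-2ne^{-k\delta^2/2}=1/2$.

Let $P^{te}_X$ be the equal mixture of the uniform distribution and its conditional distribution given $\bar x=1$. Then $K\le k$ and $\|f\|_{L^2(P^{te})}\ge1/(2\sqrt2)$.

Couple the two experiments through the same features and the same randomness of the learner. When all labels vanish, the outputs coincide, so their errors sum to at least $1/\sqrt2$. One of the expected errors is therefore at least $1/(4\sqrt2)>1/6$. ∎

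## B Important Lemmas

**Lemma B.1** (Brouwer). *If $\Phi$ is a continuous map from a closed ball centered at $0\in\mathbb R^D$ to $\mathbb R^D$, and $\xi^T\Phi(\xi)>0$ on the boundary, then $\Phi$ has a zero.*

**Lemma B.2** (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). *Let $\varepsilon_i$ be independent uniform signs. For i.i.d. observations $O_i$ and a separable class of integrable functions,*
$$\mathbb E\sup_f|(\hat{\mathbb E}-\mathbb E)f|\le\frac2n\,\mathbb E\sup_f\Big|\sum_i\varepsilon_if(O_i)\Big|.$$
*If $\psi_i$ is $L_i$-Lipschitz with $\psi_i(0)=0$, and $\mathcal T\subset\mathbb R^n$ is bounded, then*
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_i\psi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_iL_it_i\Big|.$$

**Lemma B.3** (Donsker–Varadhan). *For probability measures $P,Q$ and bounded measurable $f$, $\mathbb E_P[f]\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q[e^f]$.*
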